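# A Complexity Dichotomy for Joint Alignment of Multiple Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) aligns many pairs of curves at once and finds the global optimum by a minimum cut. It relies on two choices: the alignment graph is planar, and neighboring warping paths are compared by the area between them. In this paper, we determine which other choices remain exactly solvable on arbitrary weighted dependency graphs. Fix any alignment graph with arbitrary edge costs or arbitrary cell costs, and any rational penalty that vanishes exactly on equal paths. Joint alignment takes polynomial time if the penalty is submodular on a distributive lattice of paths on which the costs are modular. Otherwise it is NP-hard. For edge costs and metrics that add under concatenation of paths, this yields a converse to GTW: the problem is NP-hard unless the graph is planar after forced edges are contracted and the metric is a weighted area. We also classify the step patterns with slopes on both sides of the diagonal, for curve lengths $K$ divisible by a constant. With cell costs, every arithmetic progression of steps, with or without its common difference, admits a metric solvable by a cut with $O(K^2)$ nodes per pair. For every other pattern and large $K$, all penalties whose positive values lie within a factor $K^{\gamma\log K}$ of each other are NP-hard, for some $\gamma>0$. This threshold is tight up to $\gamma$.

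## 1 Introduction

Time series that record the same process often differ by a distortion of time, and dynamic time warping (DTW) is the standard tool for removing it [2]. When many related pairs are aligned, such as the pixels of a movie against a reference, the warping paths should be estimated together. Wang et al. [1] proposed minimizing an objective of the form

$$\sum_{n=1}^N \mathrm{cost}_n(P_n)+\sum_{m,n}\kappa_{mn}\,d(P_m,P_n), \tag{1}$$

where $P_n$ is the path of the $n$th pair and the weights $\kappa_{mn}\ge0$ describe a dependency graph. Their method, graphical time warping (GTW), solves (1) by one minimum cut when the alignment graph is planar and $d$ is the area between paths.

However, both conditions restrict the model. Slope constraints lead to step patterns with crossing edges, and one may prefer to penalize the largest gap between two paths or the number of steps on which they differ. The failure of planar duality in these cases does not exclude a different algorithm, or a different penalty designed for the graph at hand. We therefore ask which versions of (1) can be solved exactly by any efficient method.

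In this paper, we answer this question for arbitrary weighted dependency graphs and rational penalties that vanish exactly on equal paths.

1. **A dichotomy (Theorem 1).** With arbitrary linear costs, the problem is NP-hard unless the paths can be encoded as the down-sets of a partial order so that costs are affine and $d$ is submodular. In that case it takes polynomial time. The result holds with the vertices of any rational polytope in place of paths.
2. **A converse to GTW (Theorem 2).** Suppose that costs are on edges, forced edges have been contracted, and $d$ adds under concatenation. Then the encoding must come from a plane drawing. Among such metrics, all but the weighted areas are NP-hard.
3. **A classification of step patterns (Theorem 3).** When costs are on cells, an explicit family of patterns, most of them non-planar, admits a cut of the same order of size as GTW. For any other pattern, a tractable penalty on long curves must have a ratio $K^{\Omega(\log K)}$ between its largest and smallest positive values, unless P = NP. A ratio $K^{O(\log K)}$ always suffices.

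Later work on GTW has given a faster exact solver for the original model [3]. For labeling problems in general, Thapper and Živný [4] proved that tractability is equivalent to the existence of a symmetric fractional polymorphism, unless P = NP. We start from this criterion, which by itself does not identify the tractable penalties. Explicit classifications are known when all unary costs are allowed [5], and for metrics with distance-type unary costs [6, 7, 8]. Partial results cover directed metrics [9]. Our setting differs because additive costs span only a small space of functions on paths, and $d$ need be neither symmetric nor a metric.

The lattice of paths in a planar graph is also well studied. Matuschke and Peis [10] characterized $s$–$t$-planarity among planar graphs by properties of this lattice. Planar path polytopes are order polytopes [11], and Higashitani and Ohsugi [12] proved the converse after contraction. Our encodings only require a projection of an order polytope, and every graph has one. Planarity must therefore be derived from the penalty, and for general penalties the issue becomes the size of the encoding. Our size bound adapts the adversary argument of Karchmer and Wigderson [13], which Grigni and Sipser [14] used to show that monotone nondeterministic logspace is not closed under complement.

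## 2 Problem Formulation

**Definition 1 – alignment graph.** An alignment graph $D$ is a finite directed acyclic graph with source $s$ and sink $t$ in which every vertex and edge lies on an $s$–$t$ path. Unless endpoints are specified, a *path* runs from $s$ to $t$. The other vertices are *inner*.

**Definition 2 – label set.** A label set $X$ is a finite set of at least two rational vectors, each a vertex of the convex hull of $X$. For *edge costs*, $X$ consists of the edge incidence vectors of the paths of $D$. For *cell costs*, $D$ has no parallel edges and $X$ consists of the vertex incidence vectors.

The objective in the main text of [1] uses nonnegative cell costs. Its graph construction accepts edge costs.

**Definition 3 – penalty.** A penalty is a function $d:X^2\to\mathbb Q_{\ge0}$ with $d(x,y)=0$ exactly when $x=y$. Its *spread* is its largest value divided by its smallest positive value. We write $\bar d(x,y)=d(x,y)+d(y,x)$.

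**Definition 4 – joint alignment.** An instance of $\mathrm{JA}(X,d)$ consists of rational vectors $c_1,\dots,c_N$ and rational weights $\kappa_{mn}\ge0$. The task is to solve

$$\min_{x_1,\dots,x_N\in X}\ \sum_n c_n\cdot x_n+\sum_{m,n}\kappa_{mn}\,d(x_m,x_n). \tag{2}$$

In every hardness statement, $X$ and $d$ are fixed and only the instance grows.

## 3 Methods

We first describe the structure that makes (2) solvable and prove that it is necessary. We then determine its form for local penalties and for step patterns.

### 3.1 Encodings and graph construction

**Definition 5 – encoding.** An encoding of $X$ is a bijection $B$ from $X$ to the down-sets of a finite partial order $J$, such that $x$ is an affine function of the indicator vector of $B(x)$. Its *size* is $|J|$.

Inclusion, intersection and union of down-sets define $\le$, $\wedge$ and $\vee$ on $X$. They make $X$ a distributive lattice in which

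$$(x\wedge y)+(x\vee y)=x+y. \tag{3}$$

Conversely, a bijection to down-sets that satisfies (3) is an encoding. Indeed, (3) shows that adding $j$ to a down-set changes $x$ by a vector that depends only on $j$.

A function $F$ on $X^k$ is *submodular* if $F(\mathbf x\wedge\mathbf y)+F(\mathbf x\vee\mathbf y)\le F(\mathbf x)+F(\mathbf y)$, with the operations applied to each argument.

**Definition 6 – weighted area.** A weighted area is a metric $d(x,y)=\sum_{j\in B(x)\triangle B(y)}w_j$ with all $w_j>0$. It is submodular.

**Definition 7 – face encoding.** Let $D$ be drawn in the plane without crossings, with $s$ and $t$ on the outer face. Let $J$ be the set of bounded faces, ordered so that the face below an edge precedes the face above it. Mapping each path to the faces below it is an encoding [1, 11], which we call a face encoding.

If $d$ is submodular for an encoding, then (2) is a submodular function on the down-sets of $N$ disjoint copies of $J$. Given the encoding and an oracle for $d$, it can be minimized in time polynomial in $|J|$ and the instance size [15].

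For a weighted area, the construction of [1] applies. Create a node $(n,j)$, which lies on the source side when $j\in B(x_n)$. Infinite arcs enforce the order, and arcs to or from the terminals carry the affine costs. Join $(m,j)$ and $(n,j)$ with capacity $\kappa_{mn}w_j$. A minimum cut on these $N|J|$ nodes solves (2).

**Lemma 1** Let $d$ be submodular for an encoding. If $x\le y\le z$, then $d(x,z)\ge d(x,y)+d(y,z)$, and the same holds for $\bar d$. Moreover, the spread of $d$ is at least $|J|$.

*Proof.* Apply submodularity to $(x,z),(y,y)$ and to $(z,x),(y,y)$. For the last claim, iterate along a maximal chain, which has $|J|$ steps. □

### 3.2 Proof of the dichotomy

Define a metric on $X$ by

$$\delta(x,y)=\min\Big\{\sum_{i=1}^{|X|}\bar d(z_{i-1},z_i):\ z_i\in X,\ z_0=x,\ z_{|X|}=y\Big\}.$$

Let $I(x,y)=\{z:\delta(x,z)+\delta(z,y)=\delta(x,y)\}$. Let $H$ be the graph that joins $x\ne y$ when $I(x,y)=\{x,y\}$. A metric is *modular* if $I(x,y)\cap I(y,z)\cap I(x,z)$ is never empty, and a graph is modular if its path metric is. We use four published facts.

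* **(A)** [4, Theorem 6] Either $\mathrm{JA}(X,d)$ is NP-hard, or there is a random operation $g:X^2\to X$ with $g(x,y)=g(y,x)$ such that
$$2\,\mathbb E\,F(g(\mathbf x,\mathbf y))\le F(\mathbf x)+F(\mathbf y) \tag{4}$$
for all $\mathbf x,\mathbf y$, whenever $F$ is $d$ or a linear function on $X$. Here $g$ acts on each argument.
* **(B)** [6] If $\delta$ is not modular, it is NP-hard to minimize a nonnegative combination of terms $\delta(x_m,x_n)$ with some variables fixed.
* **(C)** [16; 8, Theorem 6] If $\delta$ is modular, then $H$ is modular and hence bipartite. Opposite edges of each 4-cycle have equal $\delta$-length. A walk in $H$ is shortest for $\delta$ exactly when it has the fewest edges.
* **(D)** [17] A modular graph without $K_{2,3}$ is a median graph. It embeds isometrically in a cube $\{0,1\}^J$ with no constant coordinate. Any two edges that flip the same coordinate are linked by repeatedly passing to the opposite edge of a 4-cycle.

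In (2), a chain of auxiliary variables simulates a term $\delta(x_m,x_n)$. A large linear cost fixes a variable to any chosen label. So $\mathrm{JA}(X,d)$ is NP-hard when $\delta$ is not modular.

In Lemmas 2–5, we assume that $\delta$ is modular and that $g$ exists. Statements about $g$ refer to every outcome of positive probability. Applying (4) to linear functions of both signs gives

$$\mathbb E\,g(x,y)=(x+y)/2. \tag{5}$$

In particular $g(x,x)=x$, because $x$ is a vertex. Applying $g$ termwise to two optimal sequences in the definition of $\delta$ gives

$$2\,\mathbb E\,\delta\big(g(x,y),g(x',y')\big)\le\delta(x,x')+\delta(y,y'). \tag{6}$$

**Lemma 2** (a) We have $g(x,y)\in I(x,y)$ and $\mathbb E\,\delta(x,g(x,y))=\delta(x,y)/2$. In particular, $g$ chooses each end of an edge of $H$ with probability $1/2$. (b) If $p\in I(a,b)$, then $g(a,b)\in I(g(a,p),g(p,b))$.

*Proof.* (a) By (6), the expected distances from $g(x,y)$ to $x$ and to $y$ are each at most $\delta(x,y)/2$. The two distances always sum to at least $\delta(x,y)$, so equality holds throughout.

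(b) Put $a'=g(a,p)$ and $b'=g(p,b)$. By (a), $\delta(a',b')=\delta(a',p)+\delta(p,b')$, which has mean $\delta(a,b)/2$. By (6),

$$\mathbb E\,[\delta(a',g(a,b))+\delta(g(a,b),b')]\le\tfrac12\delta(p,b)+\tfrac12\delta(a,p)=\tfrac12\delta(a,b).$$

The triangle inequality is therefore tight for every outcome. □

**Lemma 3** Let $p,a,q,b$ be a 4-cycle of $H$, in cyclic order. Then $g(p,a)=p$ exactly when $g(b,q)=b$. Hence a unique vertex $z$ of the cycle is chosen on both of its edges. Moreover, $g(a,b)=g(p,q)=z$.

*Proof.* Put $\alpha=\delta(p,a)$ and $\beta=\delta(p,b)$. By (C), both diagonals have length $\alpha+\beta$. By Lemma 2(a), the pair $(g(p,a),g(b,q))$ takes the values $(p,q)$ and $(a,b)$ with the same probability $\rho$. Inequality (6) reads $\beta+2\rho\alpha\le\beta$, so $\rho=0$. The same holds for the other two edges, which gives $z$.

If $z=p$ or $z=q$, Lemma 2(b) applied through $z$ gives $g(a,b)=z$. If $z=a$, applying it through both $p$ and $q$ gives $g(a,b)\in I(a,p)\cap I(a,q)=\{a\}$. The case $z=b$ and the other diagonal are symmetric. □

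By (5), every 4-cycle satisfies $a+b=p+q$. If $p$ and $q$ had three common neighbors, two of them would thus be the same vector. So $H$ contains no $K_{2,3}$, and (D) applies.

Write $B(x)\subseteq J$ for the image of $x$ in the cube. By (C) and (D), all edges that flip coordinate $j$ have the same length $w_j$, and

$$\delta(x,y)=\sum_{j\in B(x)\triangle B(y)}w_j. \tag{7}$$

By Lemma 3, $g$ chooses the same value $\sigma_j(g)\in\{0,1\}$ of coordinate $j$ on all these edges. Each $\sigma_j(g)$ is a fair bit. Fix an outcome $g_0$, and complement coordinates so that $\sigma_j(g_0)=1$ for all $j$.

**Lemma 4** The sets $B(x)$ are the down-sets of a partial order on $J$.

*Proof.* Let $a,b$ be distinct neighbors of $p$ that are both above $p$ or both below it in the cube. We claim that the fourth corner of their square belongs to $X$.

The events $g(a,p)=p$ and $g(p,b)=p$ each have probability $1/2$. So the probability that both occur equals the probability that neither does. The outcome $g_0$ shows that this probability is positive. When both occur, $g(a,b)=p$ by Lemma 2(b). If the fourth corner were missing, then $I(a,b)=\{a,p,b\}$, and (5) would put $p$ on the line through $a$ and $b$. Three vertices of a polytope are never collinear, which proves the claim.

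Now take a shortest walk from $x$ to $y$. It flips each differing coordinate once. By the claim, a downward step followed by an upward step can be exchanged. Repeating this gives a walk through $B(x)\cup B(y)$, and the opposite exchanges give a walk through $B(x)\cap B(y)$.

The family is thus closed under union and intersection. No coordinate is constant, and no two coordinates agree on all of $X$, since each is flipped alone on some edge. By Birkhoff's representation theorem, the family consists of the down-sets of an order on $J$. □

**Lemma 5** Every function $F:X^k\to\mathbb Q$ that satisfies (4) is submodular on this lattice.

*Proof.* It suffices to consider distinct $\mathbf a,\mathbf b$ that both cover their meet, since the general inequality is a telescoping sum of these (see [9, Lemma 2.7]). Such tuples differ in two cube coordinates $i$ and $j$, in the same argument or in different arguments.

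In both cases, $g(\mathbf a,\mathbf b)$ sets these coordinates to $\sigma_i(g)$ and $\sigma_j(g)$ and leaves the rest unchanged. For the same argument, this is Lemma 3. So $g(\mathbf a,\mathbf b)$ equals the meet and the join with a common probability $\rho$, and it equals each of $\mathbf a,\mathbf b$ with probability $1/2-\rho$. The outcome $g_0$ shows that $\rho>0$. Substituting in (4) and dividing by $2\rho$ gives the claim. □

**Theorem 1** Let $X$ be any label set and $d$ any penalty. If $d$ is submodular for some encoding of $X$, then $\mathrm{JA}(X,d)$ is solvable in polynomial time. Otherwise it is NP-hard. If $d$ is a metric, then the problem is a minimum cut when $d$ is a weighted area for some encoding, and it is NP-hard otherwise.

*Proof.* Section 3.1 gives the algorithms. The problem is NP-hard unless $\delta$ is modular and $g$ exists. In that case Lemma 4 gives a lattice of down-sets. Lemma 5, applied to linear functions of both signs, gives (3), so $B$ is an encoding. Applied to $d$, it gives submodularity. If $d$ is a metric, then $\delta=2d$, and (7) shows that $d$ is a weighted area. □

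### 3.3 Local penalties and planarity

This section concerns edge costs. We write $AZ$ for a prefix $A$ followed by a suffix $Z$.

**Definition 8 – local penalty.** A penalty is local if, for each inner vertex $v$, there are penalties $d^-$ on $s$–$v$ paths and $d^+$ on $v$–$t$ paths such that $d(AZ,A'Z')=d^-(A,A')+d^+(Z,Z')$.

The area and the number of differing edges are both local.

**Definition 9 – reduced graph.** $D$ is reduced if every inner vertex has at least two incoming and two outgoing edges. Parallel edges are allowed.

An edge is *forced* if it is the only edge entering, or the only edge leaving, an inner vertex. Contracting it preserves the paths, the available cost functions and locality. So every graph can be reduced without changing the problem.

**Definition 10 – lens.** A lens is a pair of distinct subpaths, called its sides, that share their endpoints and no other vertex.

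Two paths $P,Q$ differ in a sequence of lenses. The paths contained in $P\cup Q$ are obtained by choosing a side of each lens. By (3), these include $P\wedge Q$ and $P\vee Q$. In particular, paths that differ in one lens are comparable in every encoding.

In the next two lemmas, $D$ is reduced, and $d$ is local and submodular for an encoding $B$.

**Lemma 6** Each lens $\lambda$ has a lower side, an upper side and a nonempty set $J_\lambda\subseteq J$ with the following property. In any path, replacing the lower side by the upper side enlarges $B$ by exactly $J_\lambda$. Consequently, $P\wedge Q$ takes the lower side of every lens of $P$ and $Q$, and $P\vee Q$ takes the upper side.

*Proof.* Any two ways to complete $\lambda$ by a prefix and a suffix are connected by changes of one lens at a time. So it suffices to consider the four paths formed by $\lambda$ and one other lens. They form a sublattice. By locality at a vertex between the lenses, $\bar d$ takes values $\alpha,\beta>0$ on the sides of this square and $\alpha+\beta$ on its diagonals.

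Suppose the four paths form a chain $P_1<P_2<P_3<P_4$. By Lemma 1, the outer pair of each triple is a diagonal. Then $P_1P_3$ and $P_1P_4$ are both diagonals, which is impossible.

So some diagonal pair is incomparable, and its meet and join are the other two paths. Switching $\lambda$ then changes $B$ in the same way for both completions. The last claim follows by switching the lenses of $P$ and $Q$ one at a time. □

**Lemma 7** If $P\le Q\le R$, then $Q$ contains every vertex and edge common to $P$ and $R$.

*Proof.* Let $v$ be a common inner vertex. First suppose that $P=AZ$ and $R=A'Z$ have the same suffix at $v$, with first edge $e$. Since $v$ has another outgoing edge, some suffix $Z'$ avoids $e$ and differs from $Z$ in one lens.

If $Z$ takes the lower side, put $T=AZ'$. Lemma 6 gives $R\wedge T=P$, so $Q\wedge T=P$. By (3), $Q\vee T=Q+T-P$. Its coordinate $e$ is nonnegative, so $Q$ contains $e$. If $Z$ takes the upper side, put $T=A'Z'$. Then $Q\vee T=R$ and $Q\wedge T=Q+T-R$, with the same conclusion. In both cases $Q$ contains $v$. The case of a common prefix is symmetric.

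In general, write $P=AZ$ and $R=A'Z'$. The path $Q_1=Q\wedge A'Z$ lies between $AZ$ and $A'Z$. The path $Q_2=Q\wedge AZ'$ lies between $AZ$ and $AZ'$. Both contain $v$ by the cases above. Distributivity gives $Q=Q_1\vee Q_2$, so $Q$ contains $v$.

Finally, let $e$ be a common edge. Then $Q$ contains both its ends. If $Q$ avoided $e$, the edge would be both the lower and the upper side of a lens. □

**Theorem 2** Let $D$ be reduced, with edge costs and a local penalty $d$. If $d$ is submodular for a face encoding of $D$, joint alignment is solvable in polynomial time. Otherwise it is NP-hard. If $d$ is also a metric, the problem is NP-hard unless $d$ is a weighted area in a plane drawing of $D$ with $s$ and $t$ on the outer face.

*Proof.* By Theorem 1, it suffices to show that every encoding for which $d$ is submodular is a face encoding. Take a maximal chain $P_0<\dots<P_h$, and number $J$ so that $B(P_j)=\{1,\dots,j\}$. By Lemma 6, $P_{j-1}$ and $P_j$ differ in one lens. By Lemma 7, the edges and internal vertices of its upper side occur in no earlier path of the chain.

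Draw $P_0$, and then draw each upper side above the current top path. No crossing arises. Step $j$ creates one face, whose oriented boundary is $z_j=P_j-P_{j-1}$. Since the encoding is affine, every path satisfies

$$P=P_0+\sum_{j\in B(P)}z_j.$$

Hence every edge of $D$ has been drawn. In the drawing, $P-P_0$ is also the sum of the boundaries of the faces below $P$. Face boundaries are linearly independent, so those faces are exactly $B(P)$. □

### 3.4 Classification of step patterns

We now allow non-local penalties and both kinds of costs.

**Definition 11 – step pattern.** A step pattern is a finite set $S\subset\mathbb Z_{\ge0}^2\setminus\{0\}$ whose cone contains $(1,1)$ in its interior. Fix $K_0$ such that $(K_0,K_0)$ is a combination of all the steps with positive integer coefficients. For multiples $K$ of $K_0$, let $D_S(K)$ be the union of all paths from $(0,0)$ to $(K,K)$ with steps in $S$.

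Constants in this section may depend on $S$.

**Definition 12 – comb.** A step pattern is a comb of order $k\ge1$ if, for some vectors $a,b$, it equals

$$\{b,\ b+a,\ \dots,\ b+ka\}\qquad\text{or}\qquad\{a,\ b,\ b+a,\ \dots,\ b+ka\}.$$

It is *good for cell costs* if it is a comb, and *good for edge costs* if it is a comb of order 1.

Let $G$ be the group generated by $S$. A *far edge* is an edge $F$ of the polygon $\mathrm{conv}(S\cup\{0\})$ that does not contain $0$. Its endpoints $u,v$ are linearly independent steps. Put $\Lambda=\mathbb Zu+\mathbb Zv$, and let $f$ be the linear function with $f(u)=f(v)=1$. Then $f\le1$ on $S$, with equality exactly on $S\cap F$.

Let $T_\nu$ be the alignment graph with vertices $0,\dots,\nu$ and all edges $(i,k)$ with $i<k$. The next three lemmas are proved in the supplementary material.

**Lemma 8** If $S$ is not a comb, then there are a far edge $F$ and a vector $w\in G$ such that no step in $S\cap F$ is congruent to $w$ modulo $\Lambda$.

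**Lemma 9** Suppose $S$ is not good for the chosen kind of costs. There is a constant $C$ such that the following holds for $\nu\ge2$ and $K\ge C\nu$. For every penalty $d$ on $D_S(K)$, there is a penalty $d'$ on $T_\nu$ of no larger spread. Joint alignment for $(T_\nu,d')$ with edge costs reduces in polynomial time to joint alignment for $(D_S(K),d)$ with nonnegative costs of the chosen kind.

**Lemma 10** For all sufficiently large integers $\mu$ and all $\nu>2^{9\mu}$, every encoding of the edge incidence vectors of the paths of $T_\nu$ has size at least $2^{\mu^2}$.

**Theorem 3** Fix a step pattern $S$, and fix either cell costs or edge costs. Let $K$ range over the multiples of $K_0$.

(a) If $S$ is good, there is a metric of spread $O(K^2)$ for which joint alignment on $D_S(K)$ is a minimum cut with $O(NK^2)$ nodes.

(b) If $S$ is not good, there is $\gamma>0$ such that, for all sufficiently large $K$, joint alignment on $D_S(K)$ is NP-hard for every penalty of spread at most $K^{\gamma\log K}$. This holds even with nonnegative costs.

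(c) For every $S$, there is a metric of spread $K^{O(\log K)}$ for which joint alignment on $D_S(K)$ is a minimum cut with $NK^{O(\log K)}$ nodes.

*Proof.* (a) Use coordinates in the basis $(a,b)$. The steps of a comb of order 1 lie in $\{(1,0),(0,1),(1,1)\}$. So the graph is planar with $s,t$ on the outer face, and its face encoding applies.

For cell costs and order $k$, we use the threshold construction familiar from [18, 19]. Write $t=(t_1,t_2)$, where $t_1,t_2=O(K)$. A path occupies an interval $[l_y,r_y]$ in each row $y$. The paths correspond to the integer solutions of

$$l_0=0,\qquad r_{t_2}=t_1,\qquad l_y\le r_y,\qquad 0\le l_{y+1}-r_y\le k,$$

with $l_y=r_y$ if $a\notin S$.

Introduce the $O(K^2)$ binary variables $[l_y\ge i]$ and $[r_y\ge i]$. The constraints fix variables or impose implications between them, so infinite arcs enforce them. The indicator of cell $(i,y)$ is $[r_y\ge i]-[l_y\ge i+1]$, so cell costs are affine. The metric $\sum_y(|l_y-l'_y|+|r_y-r'_y|)$ counts differing variables. The cut construction of Section 3.1 now applies.

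(b) Put $\nu=\lfloor K/C\rfloor$, and let $\mu$ be the largest integer with $2^{9\mu}<\nu$. Choose $\gamma$ so that $K^{\gamma\log K}<2^{\mu^2}$ for large $K$. By Lemmas 1 and 10, the penalty $d'$ of Lemma 9 is not submodular for any encoding. Theorem 1 and Lemma 9 give NP-hardness.

(c) We unfold the graph by recursive halving, as in Savitch's theorem [20]. Order the vertices topologically. To represent the $p$–$q$ paths for $p,q$ in an interval of this order, split the interval in half. If $p$ and $q$ lie in the same half, recurse there. Otherwise, each such path uses exactly one edge $(p',q')$ between the halves. For each usable edge, put the representation for $p,p'$, a copy of the edge, and the representation for $q',q$ in series. Then combine these graphs in parallel.

The result is a series-parallel graph whose paths correspond bijectively to the original paths, with the same costs. If the original graph has $V$ vertices and $E$ edges, the new graph has at most $(3E)^{\lceil\log_2V\rceil}=K^{O(\log K)}$ edges. It is planar with its terminals on the outer face, so we can take its area with unit weights. □

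## 4 Application to common DTW variants

### 4.1 Other distances on the standard grid

**Corollary 1** Let $S=\{(1,0),(0,1),(1,1)\}$ and $K\ge3$, with edge costs. Joint alignment is NP-hard when $d$ counts differing edges. It is also NP-hard when $d$ is the largest gap between two paths, measured as the difference in $x-y$ at equal $x+y$.

*Proof.* Take the diagonal from $(0,0)$ to $(3,3)$ and the two paths

$$(0,0),(0,1),(0,2),(1,2),(2,3),(3,3)\qquad\text{and}\qquad(0,0),(1,0),(2,1),(3,1),(3,2),(3,3).$$

Continue all three along the diagonal. Any two differ in one lens, so they form a chain in every encoding. Their distances are $8,8,10$ for the first penalty and $2,2,3$ for the second. No distance reaches the sum of the other two. By Lemma 1, neither penalty is submodular, and Theorem 1 applies. □

### 4.2 Slope constraints

In the table, "cut" means that Theorem 3(a) supplies a metric and a cut with $O(NK^2)$ nodes. "Hard" means that every family of penalties with spread polynomial in $K$ is NP-hard for large multiples $K$ of $K_0$.

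| Step pattern | Cell costs | Edge costs |
|---|---|---|
| $(1,0),(0,1),(1,1)$ | cut | cut |
| $(1,0),(1,1),(1,2)$ | cut | hard |
| $(1,0),(0,1),(1,1),(2,1)$ | cut | hard |
| $(1,1),(1,2),(2,1)$ | hard | hard |

The second and fourth patterns are both common ways to limit the slope, and each costs $O(K^2)$ for a single pair. With cell costs, they fall on opposite sides of the classification.

## 5 Discussion

The results suggest how to design a joint alignment model. With free edge weights and a local metric, the remaining choices are a plane drawing and the weights of its faces. With cell costs, planarity can be relaxed, but the steps should form a comb. The metric of Theorem 3(c) shows that the lower bound is sharp, and we do not propose it as a useful prior.

Theorem 1 also covers coupled matchings, spanning trees and other structures with additive costs. Since [4] and Lemma 5 allow functions of any arity, it extends to any finite set of rational higher-order terms used alongside $d$. The problem is then NP-hard unless one encoding makes all the terms submodular.

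Our hardness results concern exact optimization on arbitrary weighted dependency graphs. They do not classify approximation, or the problem restricted to a pixel grid. For cell costs, Theorem 1 uses both signs, whereas Theorem 3(b) needs only nonnegative costs.

## 6 Conclusion

In this paper, we proved a dichotomy for joint alignment with arbitrary linear costs and weighted dependency graphs. Unless P = NP, a penalty is tractable exactly when it is submodular for an encoding of the paths by down-sets. For edge costs and local metrics on reduced graphs, this leaves only GTW with weighted faces. For cell costs, the step patterns that admit tractable penalties of polynomial spread are exactly the combs.

# Supplementary Material

## S1 Proof of Lemma 8

Suppose that, for every far edge $F$, the set $S\cap F$ meets every class of $G/\Lambda$. We show that $S$ is a comb.

First, $f(G)=\mathbb Z$ for each far edge. Also, each point of $G\cap F$ differs from a step on $F$ by an element of $\Lambda\cap\ker f=\mathbb Z(v-u)$. It therefore equals that step or is an endpoint of $F$. Hence $G\cap F\subseteq S$.

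If there is only one far edge, then $0<f\le1$ on $S$. So $S=G\cap F$, which is an arithmetic progression.

Otherwise, let $z$ be a common endpoint of two far edges. Let $z'$ and $z''$ be the next points of $G$ along them. Both $\{z,z'\}$ and $\{z,z''\}$ are bases of $G$, because $f(z)=1$ and the difference of the two points generates $G\cap\ker f$. The points $z',z''$ lie on opposite sides of the line through $0$ and $z$. Thus $z'+z''=mz$ for an integer $m$. All three are steps, so $m\ge1$. The function $f$ of the edge containing $z'$ has $f(z'')<1$, so $m<2$. Hence $z=z'+z''$.

In coordinates $(x,y)$ for the basis $(z',z'')$, the two edges lie on $x=1$ and $y=1$. So every step has $x\le1$ and $y\le1$. The sum of the original two coordinates is positive on $S$. It has the form $\alpha x+\beta y$, and by symmetry we may assume $0<\alpha\le\beta$. This excludes $y\le-1$, and it leaves $z'$ as the only step with $y=0$. The steps with $y=1$ are the consecutive points of $G$ on a far edge. So $S$ is a comb with $a=z'$. □

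## S2 Proof of Lemma 9

If $S$ is not a comb, take $F$ and $w$ from Lemma 8. We then use only cell costs, which edge costs can simulate. In the remaining case, costs are on edges and $S$ is a comb of order $k\ge2$. There we take $u=b$, $v=b+ka$ and $w=a$. In both cases $w\notin\Lambda$.

**The plan.** We first draw $T_\nu$ in $\mathbb Z^2$ with unit segments directed right or up:

* For $0\le i<\nu$, *row* $i$ runs from $(2i,2i)$ to $(2\nu-1,2i)$.
* For $1\le k\le\nu$, *column* $k$ runs from $(2k,1)$ to $(2k,2k)$.
* For $i<k$, *connector* $(i,k)$ runs from $(2k-1,2i)$ through $(2k-1,2i+1)$ to $(2k,2i+1)$.

Call the integer points of this drawing *sites*. The sites $(2k,2i)$ with $1\le i<k<\nu$ are *crossings*. Every other site has at most one incoming segment or at most one outgoing segment. All routes from $(0,0)$ to $(2\nu,2\nu)$ have $4\nu$ segments. Those that go straight at every crossing correspond bijectively to the paths of $T_\nu$, with connector $(i,k)$ representing edge $(i,k)$.

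**The layout.** Use the basis $(u,v)$ and scale the plan by a large even constant $M$. Replace each horizontal segment by a run of $u$-steps and each vertical segment by a run of $v$-steps. Translate the columns and the horizontal halves of the connectors by $w$.

The runs now fail to meet only at the bends of connectors and at the sites $(2k,2k)$. Since $G/\Lambda$ is finite, every class contains a sum of steps. So for some constant $r$, both $r(u+v)+w$ and $r(u+v)-w$ are sums of steps. At each such bend, shorten the two runs by $r$ steps and join them by the appropriate sum. At the last site, use the same joining sum to reach $(2\nu M+r)u+2\nu Mv$, and continue by any steps to $(K,K)$. This is possible when $K/K_0\ge2\nu M+r$, which determines $C$.

Call the midpoint of each original run its *gate*. The other cells of the layout fall into one *piece* per site, consisting of the adjacent half-runs and any joining steps. If $M$ is large in terms of $S$, every edge between layout cells either stays in one piece or joins consecutive cells of a run. There are three cases to check:

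* No step skips along a run, because $f\le1$ on $S$.
* Different runs come within a bounded distance only near a common site.
* On the final continuation, the sum of the original coordinates exceeds its value on all other pieces and gates by $\Omega(M)$.

Thus every path inside the layout follows a route of the plan and visits exactly $4\nu$ gates.

**The costs.** Give every cell of every piece cost 1. For an incoming gate $\eta$ and an outgoing gate $\eta'$ of a site, let $\ell(\eta,\eta')$ be the least cost of passing between them, or $\infty$ if this is impossible. A passage needs at least $f(\eta'-\eta)$ steps, with equality exactly when all its steps lie on $F$.

Consider a crossing with row gates $\eta_1,\eta_1'$ and column gates $\eta_2,\eta_2'$. The straight passages attain this bound. A passage from the row to the column contains a step congruent to $w$, so by Lemma 8 it exceeds the bound. The two bounds for the straight passages have the same sum as the two bounds for the turns. Hence

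$$\ell(\eta_1,\eta_1')+\ell(\eta_2,\eta_2')<\ell(\eta_1,\eta_2')+\ell(\eta_2,\eta_1'). \tag{8}$$

For a comb with edge costs, we obtain (8) by forbidding the edges between the row and the column at each crossing. Now perturb the cell costs slightly, keeping them positive and preserving (8), so that the cheapest passage through each piece is unique for each choice of entry and exit.

At each site other than the first and last, choose rational numbers $\varphi(\eta)$ for the incoming gates and $\psi(\eta')$ for the outgoing gates. We require $\ell(\eta,\eta')+\varphi(\eta)+\psi(\eta')$ to be positive for turns at crossings and zero for all other passages. This is immediate when there is one incoming or one outgoing gate. At a crossing, the two equalities leave the sum of the two turning values positive by (8), and a free parameter makes each of them positive. Give each gate the cost $\varphi+\psi$, taking undefined terms to be zero.

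Call the resulting costs $c^*$. The cheapest paths inside the layout are in bijection with the paths of $T_\nu$. Let $d'$ be the restriction of $d$ to them. Its spread is no larger than that of $d$.

**The reduction.** Given an instance on $T_\nu$, keep its weights $\kappa_{mn}$. For pair $n$, use the costs $Lc^*$ and add $c_n(i,k)$ at the first gate of connector $(i,k)$. For sufficiently large $L$, every optimal solution inside the layout uses only $c^*$-cheapest paths. On those paths, the two objectives differ by a constant.

Add a common constant to all gates to make their costs nonnegative. This affects all layout paths equally. Finally, give prohibitive costs to the cells outside the layout and to any forbidden edges. Since $K$ and $d$ are fixed, all these numbers have polynomial length. □

## S3 Proof of Lemma 10

Suppose an encoding has $|J|<2^{\mu^2}$. We derive a communication protocol from it and refute the protocol by the method of [13].

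**The protocol.** Adjoin a least element $\bot$ and a greatest element $\top$ to $J$. For $\xi\in\mathbb R^J$, put $\xi_\bot=1$ and $\xi_\top=0$. The convex hull of the down-set indicators is full-dimensional and is defined by $\xi_i\ge\xi_j$ for $i<j$ [21].

The indicator of an edge $e$ is an affine function $y_e(\xi)$ that is nonnegative on this polytope. By Farkas' lemma,

$$y_e(\xi)=\sum_{i<j}\lambda^e_{ij}(\xi_i-\xi_j),\qquad\lambda^e_{ij}\ge0.$$

Say that $\{i,j\}$ *carries* $e$ if $\lambda^e_{ij}>0$. In that case, every path whose indicator has $\xi_i\ne\xi_j$ uses $e$.

Let $\chi$ color the vertices of $T_\nu$ with 0 and 1, where $\chi(s)=0$ and $\chi(t)=1$. The identity

$$\sum_{e=(p,q)}(\chi(q)-\chi(p))\,y_e(\xi)=1$$

holds on all paths, and hence on all of $\mathbb R^J$. It follows that $\bot$ and $\top$ are connected by pairs that carry bichromatic edges. Otherwise, the indicator of the component of $\bot$ would make the left side zero. For each $\chi$, fix a connecting walk, padded by stationary steps to length $2^{\mu^2}$.

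Alice holds a path, with indicator $\xi$, and Bob holds a coloring. In each round, Bob names the midpoint $j$ of his current walk and Alice replies with $\xi_j$. Bob keeps the half whose ends have values 1 and 0. After $\mu^2$ rounds, the transcript determines a pair $\{i,j\}$ with $\xi_i\ne\xi_j$. This pair carries an edge that is bichromatic for Bob and lies on every path consistent with the transcript.

**The adversary.** Arrange $2^{9\mu}$ inner vertices into $2^\mu$ consecutive layers of $2^{8\mu}$ vertices each. Consider the paths whose inner vertices consist of one vertex from each layer. Consider the colorings that are arbitrary on the layers and give color 0 to the unused inner vertices. The *deficit* of a set of colorings is $-\log_2$ of its density. Put $\alpha=2^{-\mu-3}$.

Divide the protocol into $\mu$ phases of $\mu$ rounds. After $i$ phases, we maintain a *window* of $2^{\mu-i}$ consecutive layers, a set $\mathcal A$ of paths and a set $\mathcal C$ of colorings. Both sets are consistent with the transcript, and they satisfy three conditions:

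1. The paths in $\mathcal A$ have distinct restrictions to the window, and these restrictions have density at least $\alpha$.
2. Each coloring in $\mathcal C$ gives each path in $\mathcal A$ color 0 before the window and color 1 after it.
3. The deficit of $\mathcal C$ is at most $i\,(\mu(\mu^2+1)+2^{3\mu+6})$.

Initially we take all paths and all colorings. For large $\mu$, the bound in condition 3 is at most $2^{4\mu}$ for every $i\le\mu$.

In a phase, choose the most frequent message at each turn and discard inconsistent inputs. Bob has at most $2^{\mu^2+1}$ possible messages, so the deficit grows by at most $\mu(\mu^2+1)$. The density of $\mathcal A$ remains at least $\rho=\alpha2^{-\mu}=2^{-2\mu-3}$.

Split each restriction into its left and right halves. Call a half *heavy* if it is paired in $\mathcal A$ with at least a fraction $\rho/4$ of all possible opposite halves. Pairs with a half that is not heavy have density at most $\rho/2$. So on one side, the heavy halves have density at least $\sqrt{\rho/2}=2\alpha$. Assume this is the left side. The other case is symmetric, with color 0 in place of color 1.

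Draw $8/\rho$ right halves independently and uniformly. A given heavy left half is paired with none of them with probability at most $e^{-2}$. By Markov's inequality, at least half of the heavy left halves find a partner with probability greater than $0.7$.

The sample consists of at most $2^{3\mu+5}$ independently drawn vertices. Reveal them one at a time, each time keeping only the colorings that give the new vertex color 1. Call a vertex *bad* if fewer than a quarter of the current colorings give it color 1. A vertex that is not bad raises the deficit by at most 2.

Under a uniform coloring from the current set, the color of a bad vertex has entropy below $5/6$ bits. By subadditivity of entropy, there are at most $6\cdot2^{4\mu}$ bad vertices while the deficit is at most $2^{4\mu}$. So the probability of ever drawing a bad vertex is at most

$$2^{3\mu+5}\cdot6\cdot2^{4\mu}/2^{8\mu}=192\cdot2^{-\mu}<0.5.$$

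Some sample therefore has both desired properties. Make the left half the new window. For each heavy left half that found a partner, keep one corresponding path of $\mathcal A$. Conditions 1–3 are restored.

After $\mu$ phases, the protocol has ended and the window is a single layer. The set $\mathcal C$ is nonempty, so some edge is bichromatic for one of its colorings and lies on all paths of $\mathcal A$. By condition 2, this edge has an endpoint in the window. But by condition 1, the paths of $\mathcal A$ pass through at least $\alpha2^{8\mu}\ge2$ different vertices of that layer. This is a contradiction. □
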